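# Attaining the Oracle Rate in Ordinal Optimization without Knowing the Distributions

Claude

*Autonomous unpublished manuscript*

We study the selection of the best of $k$ systems whose distributions are unknown. The standard benchmark is the exponential rate at which the probability of false selection decays under the best static allocation, chosen by an oracle that knows the distributions. With a fixed sampling budget, this rate is known to be out of reach. We let the policy decide when to stop, charge it for its expected number of samples, and determine when the oracle can be matched.

For every $k$, a policy that uses only sample means and variances attains the oracle rate as the gap between the two best systems shrinks. A variant strictly exceeds the oracle rate once this gap is small enough. Under heavy tails with finite variance, the same conclusions hold relative to the Gaussian oracle. For arbitrary gaps, the largest fraction of the oracle rate that a policy can guarantee is exactly $1$ for two systems and exactly $1/k$ for three or more.

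*Key words:* ranking and selection; large deviations; stopping rules; self-normalization

## 1. Introduction

A decision maker samples from $k$ stochastic systems in order to select the one with the largest mean. Glynn and Juneja (2004) computed the exponential rate at which the probability of false selection decays under a static allocation. Its maximum over allocations, the *oracle rate* $\rho^*$, has become the standard benchmark. The maximizing allocation depends on the cumulant generating functions of the systems, which are unknown and hard to estimate.

Shin, Broadie and Zeevi (2018) proposed a tractable substitute. Their Welch Divergence (WD) policy and its adaptive version (AWD) use two moments only. They showed that the sampling frequencies of WD converge, and that the limit is nearly oracle-optimal when the gap $\delta$ between the two largest means is small. This is a guarantee on the allocation. It does not transfer to the probability of false selection, which may fail to decay exponentially at all (Wu and Zhou 2018, Li and Wan 2026).

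The question behind that work therefore remains: can a tractable policy, with no knowledge of the distributions, make the probability of false selection itself decay at the oracle rate?

With a fixed budget it cannot, even for Gaussian systems with known variances (§2.1). We allow the policy to choose when to stop, and compare it with the oracle at the same *expected* budget. This criterion is the asymptotic slope of the efficiency curves that Branke et al. (2007) use to compare selection procedures. Our contributions are as follows.

(i) We equip AWD with a gap-dependent stopping threshold, and bound its actual rate for all distributions with finite, positive variances (Theorem 1). As $\delta\to0$, it attains the oracle rate for every $k$. Given a bound on the ratio of the variances, it can be made to beat the oracle at all sufficiently small gaps (Theorem 2).

(ii) We show that these guarantees are sharp. For two systems the policy attains four times the oracle rate, and no policy guarantees more. No multiple larger than one can be guaranteed for all $k$ (Theorem 3).

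(iii) We solve the problem exactly for arbitrary gaps (Theorem 4). For two systems, a rule that uses only a running sum matches or beats the oracle for every pair of light-tailed distributions. For $k\ge3$, no policy guarantees more than the fraction $1/k$ that equal allocation already provides.

Table 1 collects these results. It shows that a restriction such as the small-gap condition of Shin et al. (2018) is unnecessary for two systems and indispensable for three or more.

**Table 1. Largest multiple of the oracle rate that can be guaranteed.** The first row refers to any light-tailed shape class (Definition 2) that contains a normal distribution.

| | $k=2$ | $k\ge3$ |
|---|---|---|
| $\delta\to0$ | $4$ | greater than $1$, and tends to $1$ as $k\to\infty$ |
| arbitrary gaps | $1$ | $1/k$ |

We review related work in §2 and formulate the problem in §3. The policies are described in §4, the results are stated in §5, and §6 concludes. Appendix A proves the theorems, and Appendix B proves the auxiliary lemmas.

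## 2. Literature Review

### 2.1. Fixed Budget Setting

Many policies aim to track a rate-optimal allocation. Besides WD and AWD, these include the balancing policy of Chen and Ryzhov (2023) and a distribution-free version based on empirical rate functions (Chen n.d.). Li and Wan (2026) show that, for normal systems with unknown variances, every consistent policy that tracks the oracle allocation has rate zero.

Other fixed-budget policies also fall short. Building on Carpentier and Locatelli (2016), Degenne (2023) shows that the guaranteed fraction of $\rho^*$ is $O(1/\log k)$ for Gaussian systems. By scale invariance, small gaps do not remove this loss. He also shows that the fraction is below one for two Bernoulli systems, and that equal allocation guarantees $1/k$. Goldberger (2026) proves a shortfall for every $k\ge3$ in one-parameter exponential families. Komiyama et al. (2022) characterize minimax rates through a game. For two systems, Kato et al. (2023) recover the Gaussian rate as the gap vanishes.

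Under regularly varying tails, static allocations with sample-mean selection have polynomial error (Broadie et al. 2007, Blanchet et al. 2008). Kagrecha et al. (2022) show that fixed-budget policies without tail information cannot have exponential error in general.

### 2.2. Fixed Confidence Setting and Other Stopping Rules

For Gaussian systems with known variances, the policy of Garivier and Kaufmann (2016) attains $\rho^*$ under our criterion. In other models, the optimal fixed-confidence rate involves Kullback–Leibler divergences in the opposite direction and differs from $\rho^*$. Without restrictions on the tails, a fixed-confidence guarantee requires infinitely many samples in expectation (Glynn and Juneja 2015). Agrawal et al. (2020) therefore assume a known moment bound.

The work closest to Theorems 1 and 2 is Cho and Kallus (2026). For bounded observations with an unknown bound, they obtain Gaussian sample complexity together with an error guarantee that holds as a burn-in period grows. Their notion of validity is a limit at a fixed nominal level. We bound the exponent of the actual error probability, and we need only two moments.

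Stopping rules that fix neither the budget nor the confidence are studied by Branke et al. (2007) and Chick et al. (2026). The fourfold gain of sequential over fixed-sample tests of a normal mean is classical (Wald 1947). For a linear threshold, our statistic is of the type used by Paulson (1964) and Robbins and Siegmund (1974). Our concentration lemma follows the truncation argument of Shao (1997). We know of no earlier counterpart to Theorem 4, or to the large-$k$ part of Theorem 3.

## 3. Problem Formulation

### 3.1. Policy Preliminaries

A *configuration* $\mathbf F=(F_1,\dots,F_k)$ specifies $k\ge2$ independent i.i.d. streams, with means $\mu_j$, standard deviations $\sigma_j$, and a unique largest mean. When a single configuration is under discussion, we label its best system $1$ and put $\Delta_j=\mu_1-\mu_j$ and $\delta=\min_{j\ne1}\Delta_j$. We write $N_j$, $\bar X_j$ and $S_j^2$ for the current sample size, sample mean and sample variance (with divisor $N_j$) of system $j$.

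A *policy* $\boldsymbol\pi$ is a sequence of procedures indexed by an effort parameter $n$. Each procedure consists of a non-anticipating sampling rule, a stopping time and a selection rule. These may be randomized, and none depends on $\mathbf F$. Let $P_n(\mathbf F)$ be the probability of false selection, and let $B_n(\mathbf F)$ be the expected total number of samples.

**Definition 1 (Rate).** If $B_n(\mathbf F)$ is finite for large $n$ and tends to infinity, the rate of $\boldsymbol\pi$ at $\mathbf F$ is
$$
r(\boldsymbol\pi,\mathbf F)=\liminf_{n\to\infty}\frac{-\log P_n(\mathbf F)}{B_n(\mathbf F)} .
$$
Otherwise the rate is zero.

For a fixed-budget policy, this is the usual large deviations rate.

### 3.2. Large Deviations Preliminaries

Let $\Lambda_j$ be the cumulant generating function of $F_j$, and let $I_j(x)=\sup_\theta\{\theta x-\Lambda_j(\theta)\}$. We call $\mathbf F$ *light-tailed* if every $\Lambda_j$ is finite near zero. The oracle rate of Glynn and Juneja (2004) is
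$$
\rho^*(\mathbf F)=\sup_{\boldsymbol\alpha}\rho(\boldsymbol\alpha),\qquad 
\rho(\boldsymbol\alpha)=\min_{j\ne1}\inf_x\{\alpha_1I_1(x)+\alpha_jI_j(x)\},
\tag{1}
$$
where $\boldsymbol\alpha$ ranges over probability vectors with positive entries. Its two-moment counterpart is
$$
\rho^*_G(\mathbf F)=\max_{\boldsymbol\alpha}\min_{j\ne1}g_j(\boldsymbol\alpha),\qquad 
g_j(\boldsymbol\alpha)=\frac{\Delta_j^2}{2(\sigma_1^2/\alpha_1+\sigma_j^2/\alpha_j)} .
\tag{2}
$$
This is the oracle rate of Gaussian systems with the same means and variances. It remains meaningful under heavy tails.

### 3.3. Problem Formulation

We seek the largest $c$ for which one policy achieves $r(\boldsymbol\pi,\mathbf F)\ge c\,\rho^*(\mathbf F)$, either for all light-tailed configurations or in the limit of small gaps. To take that limit, we must keep the distributions from degenerating as $\delta\to0$.

**Definition 2 (Shape class).** A *shape class* $\mathcal C$ is a set of mean-zero distributions, with standard deviations in an interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$, such that
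$$
\omega(z):=\sup_{\mathcal C}\mathsf E[X^2;|X|>z]\to0\quad\text{as } z\to\infty .
$$
It is *light-tailed* if $\sup_{\mathcal C}\mathsf E e^{\theta_0|X|}<\infty$ for some $\theta_0>0$. A configuration is *drawn from* $\mathcal C$ if each $F_j$, after centering, belongs to $\mathcal C$.

Any finite set of centered distributions with finite, positive variances is a shape class. So is any set of centered distributions with bounded third absolute moments and variances bounded away from zero. The policy is not told the class.

## 4. The Proposed Policies

### 4.1. Motivation

A *threshold function* is a continuous, nondecreasing map $\varphi:(0,\infty)\to(0,1]$ such that $\varphi(d)/d$ is nonincreasing. Suppose we require system $j$, before it is selected, to lead system $1$ by some $d>0$ satisfying
$$
\frac{d^2}{2v}\ge n\varphi(d),\qquad v=\frac{S_1^2}{N_1}+\frac{S_j^2}{N_j}.
$$
Let $U_i=N_i(\bar X_i-\mu_i)^2/(2S_i^2)$. Since $d+\Delta_j=(\bar X_j-\mu_j)+(\mu_1-\bar X_1)$, the Cauchy–Schwarz inequality shows that this false selection forces
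$$
U_1+U_j\ \ge\ \frac{(d+\Delta_j)^2}{2v}\ \ge\ n\psi(\delta),\qquad 
\psi(\delta):=\inf_{d>0}\varphi(d)\Big(1+\frac\delta d\Big)^2 .
\tag{3}
$$
This holds however the samples were allocated. Treating $d\ge\delta$ and $d<\delta$ separately gives $\psi(\delta)\ge\varphi(\delta)$.

The variables $U_i$ are self-normalized. Their tails are nearly those of the Gaussian case up to the level $\eta N_i$, where $\eta>0$ depends on the unknown shape. If $N_i\ge n$ and $\varphi$ vanishes at zero, the level in (3) falls within this range for small $\delta$, whatever $\eta$ is. Hence the tails never have to be estimated.

### 4.2. Stopped Welch Divergence Policy

Algorithm 1 uses the balancing rule of AWD, with each Welch statistic divided by its threshold. One execution of the three steps is called a *run*. The restart only protects the expected budget, and its probability tends to zero as $n\to\infty$.

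---

**Algorithm 1** SWD$(n,\varphi)$, for $n\ge k^2$

**(Initialization)** Take $n$ samples from each system. Let $\hat\delta$ be the difference between the two largest sample means, and let $V=\sum_jS_j^2$. If $\hat\delta=0$ or some $S_j=0$, set $H=kn$ and go to Restart. Otherwise set
$$
H=\min\Big\{n^{3/2},\ 2n\Big(k+V\sum_jS_j^{-2}+4V/\hat\delta^2\Big)\Big\}.
$$

**(Sampling and stopping)** While $\sum_jN_j\le H$:

1. Let $b$ be a system with the largest sample mean. For $j\ne b$, put $d_j=\bar X_b-\bar X_j$ and
$$
Z_j=\frac{d_j^2}{2\varphi(d_j)\,(S_b^2/N_b+S_j^2/N_j)},
$$
with $Z_j=0$ if $d_j=0$.
2. If $\min_{j\ne b}Z_j\ge n$, select $b$ and terminate.
3. If $N_b^2/S_b^2<\sum_{j\ne b}N_j^2/S_j^2$, sample $b$ once. Otherwise sample once from a system that minimizes $Z_j$.

**(Restart)** Discard the data and return to Initialization. Discarded samples count toward the budget.

---

### 4.3. A Hyperbolic Stopping Policy for Two Systems

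Let $k=2$. Sample the systems in pairs and put $W_m=\sum_{i\le m}(X_{1i}-X_{2i})$. The *hyperbolic policy* stops at
$$
M=\inf\{m\ge1:\ m\,|W_m|\ge n^2\}
\tag{4}
$$
and selects the system with the larger sample mean. It estimates neither variances nor generating functions.

## 5. Main Theoretical Results and Qualitative Insights

### 5.1. Main Theoretical Results

The first theorem applies at every gap. Define
$$
\beta(\mathbf F)=\min\Big\{\sum_jx_j:\ \boldsymbol x>0,\ \ \frac{\sigma_1^2}{x_1}+\frac{\sigma_j^2}{x_j}\le\frac{\Delta_j^2}{2\varphi(\Delta_j)}\ \text{ for } j\ne1\Big\}.
\tag{5}
$$

**Theorem 1 (Performance of SWD).** *For every shape class $\mathcal C$ and $\epsilon\in(0,1)$, there is $\eta>0$ with the following property. For every $k$, every threshold function $\varphi$, and every $\mathbf F$ drawn from $\mathcal C$, the SWD policy satisfies*
$$
\liminf_{n\to\infty}\frac{-\log P_n(\mathbf F)}{n}\ge(1-\epsilon)\min\{\eta,\psi(\delta)\},\qquad
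\limsup_{n\to\infty}\frac{B_n(\mathbf F)}{n}\le\beta(\mathbf F)+k+\sqrt k\,\frac{\sigma_{\max}}{\sigma_{\min}} .
$$

In the next theorem $k$ is fixed, and $\liminf_{\delta\to0}$ is taken over all configurations drawn from $\mathcal C$. Only the top gap has to shrink; the other gaps are arbitrary.

**Theorem 2 (Attaining the oracle rate).** *Let $\mathcal C$ be a shape class. Put $\kappa=k\sigma_{\max}^2/(2\sigma_{\min}^2)$ and*
$$
\mathcal R=\liminf_{\delta\to0}\frac{r(\mathrm{SWD},\mathbf F)}{\rho_G^*(\mathbf F)} .
$$

*(a) If $\varphi(d)=1/\log(e+1/d)$, then $\mathcal R\ge1$.*

*(b) If $\varphi(d)=\min\{1,d^\gamma\}$ with $0<\gamma\le(\log2)/\kappa$, then $\mathcal R\ge2^\gamma/(1+\kappa\gamma^2)>1$.*

*(c) If $k=2$ and $\varphi(d)=\min\{1,d\}$, then $\mathcal R\ge4$.*

*If $\mathcal C$ is light-tailed, all three statements also hold with $\rho^*$ in place of $\rho_G^*$.*

The policies in (a) and (c) do not depend on $\mathcal C$. The policy in (b) needs only an upper bound on the ratio of the variances. The next result shows that even a policy that knows the systems to be Gaussian cannot improve on (c), and cannot improve on (a) uniformly in $k$.

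**Theorem 3 (Sharpness for small gaps).** *Fix $\sigma,\delta_0>0$. Suppose that $r(\boldsymbol\pi,\mathbf F)\ge c\,\rho^*(\mathbf F)$ for all Gaussian configurations with common variance $\sigma^2$ and means in $[0,\delta_0]$. If $k=2$, then $c\le4$. For every $k$,*
$$
c\le1+C\,k^{-1/3}\log k,
$$
*where $C$ is an absolute constant.*

Finally, we remove the restrictions on gaps and shapes.

**Theorem 4 (Exact guarantee for arbitrary gaps).** *Let $c_k$ be the supremum of all $c$ for which some policy satisfies $r(\boldsymbol\pi,\mathbf F)\ge c\,\rho^*(\mathbf F)$ at every light-tailed configuration of $k$ systems. Then*
$$
c_2=1,\qquad c_k=\frac1k\quad\text{for }k\ge3 .
$$
*The first value is attained by the hyperbolic policy, and the second by equal allocation with a fixed budget. Neither value increases if the guarantee is required only for finitely supported distributions on $[0,1]$.*

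### 5.2. Qualitative Insights

*Two moments remain useful at large budgets.* Shin et al. (2018) associate the two-moment approximation with budgets up to about $1/\delta^2$. Beyond that point, the bias of the Gaussian allocation dominates their efficiency loss. Theorem 2(b) shows that a stopping rule more than compensates for this bias. For each light-tailed shape class there is a fixed $\delta_0>0$ below which SWD has a strictly larger rate than the full-information static oracle.

*Stopping can replace knowledge of the allocation.* For two systems, equal allocation loses at most a factor of two against the oracle. The boundary (4) gains at least a factor of two for every pair of distributions. Roughly, a path with the wrong apparent gap $-d$ is followed $\sqrt{\delta/d}$ times as long as a typical path. By convexity, its large deviations cost per sample is at least $1+d/\delta$ times that of a tie. The product of these two factors is at least $2$.

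*Why a third system matters.* To gain from stopping in the worst case, a policy must spend less when the means look far apart than when they look close. With three systems, a clear leader can conceal a near tie between the other two. The evidence against that leader being a fluke must then match the large budget spent on the near tie. The proof of Theorem 4 shows that this removes the entire gain.

*The cost of these guarantees.* The budget is random and depends on the configuration. The policies also do not certify their own error probability, which is why our results are consistent with the impossibility theorem of Glynn and Juneja (2015).

## 6. Concluding Remarks

When policies are compared at equal expected budgets, the oracle rate can be attained without distributional knowledge. For two systems this holds at every gap. For more systems it holds at small gaps, using sample means and variances only, and it fails by the full factor $k$ in the worst case.

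Two questions remain. For fixed $k\ge3$, the best small-gap multiple lies strictly above one and below the bound of Theorem 3, but we have not determined it. In addition, our results are asymptotic in $n$, and we have not studied how to choose $\varphi$ for moderate budgets.

# Appendices

## A. Proofs for Main Results

Theorem 1 rests on two lemmas. All lemmas are proved in Appendix B.

**Lemma A.1.** *Let $\bar X$ and $S^2$ be computed from $m$ i.i.d. samples of a distribution in a shape class $\mathcal C$. Put $U=m\bar X^2/(2S^2)$ if $S>0$, and $U=0$ otherwise. For every $\epsilon\in(0,1)$ there is $\eta=\eta(\mathcal C,\epsilon)>0$ such that*
$$
\mathsf P(U\ge y)\le4e^{-(1-\epsilon)y}\qquad\text{for all } m\ge1 \text{ and } y\le\eta m .
$$

**Lemma A.2.** *For positive $\boldsymbol s=(s_1,\dots,s_k)$ and $\boldsymbol a=(a_2,\dots,a_k)$, consider minimizing $\sum_jx_j$ over $\boldsymbol x>0$ subject to $s_1^2/x_1+s_j^2/x_j\le a_j$ for $j\ne1$.*

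*(i) There is a unique minimizer $\boldsymbol x^*(\boldsymbol s,\boldsymbol a)$, and it is continuous in $(\boldsymbol s,\boldsymbol a)$. It makes all constraints tight and satisfies $(x_1^*/s_1)^2=\sum_{j\ne1}(x_j^*/s_j)^2$.*

*(ii) Let $\boldsymbol N>0$ satisfy $(N_1/s_1)^2\ge\sum_{j\ne1}(N_j/s_j)^2$, and let $l$ minimize $z_j=a_j/(s_1^2/N_1+s_j^2/N_j)$ over $j\neq1$. Then $N_l\le z_lx_l^*$.*

**Proof of Theorem 1.** Give each run its own independent array of observations, with one infinite row per system. Let $\ell$ be the number of samples used in a run. Let $p_n$ be the probability that a run ends with a selection, and $q_n$ the probability that it ends with a false one. The runs are i.i.d., so
$$
B_n=\mathsf E[\ell]/p_n,\qquad P_n=q_n/p_n .
\tag{A.1}
$$

*Length of a typical run.* Let $\boldsymbol x^*$ solve (5). Put $R=\sigma_1(\sum_{j\ne1}\sigma_j^{-2})^{1/2}$ and $\beta'=\beta+k+R$. Since $\varphi\le1$, the vector $x_j=4\sigma_j^2/\delta^2$ is feasible in (5). With $V_0=\sum_j\sigma_j^2$, we have $R^2\le V_0\sum_j\sigma_j^{-2}$, and the right side is at least one. Hence
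$$
\beta'\le k+V_0\sum_j\sigma_j^{-2}+4V_0/\delta^2 .
\tag{A.2}
$$

Fix $\zeta\in(0,1/4)$. Let $E_n$ be the event that, for every $j$ and every $m\ge n$, the sample mean and standard deviation of the first $m$ entries of row $j$ are within $\xi$ of $\mu_j$ and $\sigma_j$. For every $\xi>0$, the strong law gives $\mathsf P(E_n)\to1$. By (A.2) and Lemma A.2(i), we can fix $\xi$ so that, for large $n$, the following hold throughout the run on $E_n$:

- $b=1$, all $d_j$ and $S_j$ are positive, and $H\ge\frac32n\beta'$;
- $S_1/S_j\le(1+\zeta)\sigma_1/\sigma_j$ for all $j$;
- $x_j^*(\boldsymbol S,\hat{\boldsymbol a})\le x_j^*+1$ for all $j$, where $\hat a_j=d_j^2/(2\varphi(d_j))$.

Work on $E_n$. A system $j\ne1$ is sampled only when the hypotheses of Lemma A.2(ii) hold for $(\boldsymbol S,\hat{\boldsymbol a})$, with $l=j$ and $z_j=Z_j<n$. At such a time $N_j<n(x_j^*+1)$. Therefore $N_j\le(n+1)(x_j^*+1)$ throughout the run.

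System 1 is sampled only when
$$
N_1<S_1\Big(\sum_{j\ne1}N_j^2/S_j^2\Big)^{1/2}\le(1+\zeta)(n+1)(x_1^*+R),
$$
where we used the triangle inequality and Lemma A.2(i). Thus $N_1\le(1+\zeta)(n+1)(x_1^*+R+1)$ throughout. Summing,
$$
\sum_jN_j\le(1+\zeta)(n+1)\beta'<H
\tag{A.3}
$$
for large $n$. Each pass through the loop adds a sample or terminates, so the run ends with a selection. Hence $p_n\to1$.

*Expected length.* We always have $\ell\le H+1\le n^{3/2}+1$. Let $D_n$ be the event that the initial samples give $\hat\delta\ge\delta/2$ and $S_j^2\ge\sigma_j^2/2$ for all $j$.

Choose $z$ so that $\mathsf E\min\{(X_j-\mu_j)^2,z\}\ge\frac34\sigma_j^2$ for all $j$. Chebyshev's inequality, applied to the averages of these bounded variables and to the sample means, gives $\mathsf P(D_n^c)=O(1/n)$.

On $D_n$ we have $H\le C_1n(1+V)$ for a constant $C_1=C_1(\mathbf F)$. The variable $V$ is at most a sum of $k$ averages of integrable i.i.d. variables, so it is uniformly integrable in $n$. Consequently,
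$$
\mathsf E[\ell;E_n^c]\le1+n^{3/2}\,\mathsf P(D_n^c)+C_1n\,\mathsf E[1+V;E_n^c]=o(n).
$$
Combine this with (A.1) and (A.3), and let $\zeta\to0$. We obtain $\limsup B_n/n\le\beta'$. Since $R\le\sqrt k\,\sigma_{\max}/\sigma_{\min}$, this proves the budget bound.

*False selection.* Take $\eta$ from Lemma A.1 and put $y=n\min\{\eta,\psi(\delta)\}$. Let $U_{i,m}$ be the statistic of Lemma A.1 for the first $m$ centered entries of row $i$. If the run selects $j\ne1$, then (3) gives $U_{1,m}+U_{j,m'}\ge y$ for some $m,m'\in[n,n^{3/2}]$. For fixed $m$ and $m'$ the two variables are independent, so
$$
\mathsf P(U_{1,m}+U_{j,m'}\ge y)\le\sum_{l=0}^{\lfloor y\rfloor}\mathsf P(U_{1,m}\ge l)\,\mathsf P(U_{j,m'}\ge y-l-1)\le16(y+1)e^{-(1-\epsilon)(y-1)} .
$$
A union bound over $j$, $m$ and $m'$ gives $q_n\le16kn^3(y+1)e^{-(1-\epsilon)(y-1)}$. The error bound follows from (A.1) and $p_n\to1$. $\square$

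**Proof of Theorem 2.** By the Cauchy–Schwarz inequality, $g_j(\boldsymbol\alpha)\le\Delta_j^2/(2(\sigma_1+\sigma_j)^2)$. Hence
$$
\rho_G^*\le\delta^2/(8\sigma_{\min}^2).
\tag{A.4}
$$
Let $\boldsymbol\alpha^G$ attain the maximum in (2), and fix $K\ge1$. Define
$$
x_j=\varphi(K\delta)\Big(\frac{\alpha_j^G}{\rho_G^*}+\frac{4\sigma_{\max}^2}{K^2\delta^2}\Big).
$$
The constraints of (5) read $g_j(\boldsymbol x)\ge\varphi(\Delta_j)$, and $g_j$ is increasing and homogeneous of degree one. If $\Delta_j\le K\delta$, the first summand alone gives $g_j(\boldsymbol x)\ge\varphi(K\delta)\ge\varphi(\Delta_j)$. If $\Delta_j>K\delta$, the second alone gives $g_j(\boldsymbol x)\ge\varphi(K\delta)\Delta_j^2/(K\delta)^2\ge\varphi(\Delta_j)$.

So $\boldsymbol x$ is feasible, and (A.4) yields $\beta\rho_G^*\le\varphi(K\delta)(1+\kappa/K^2)$. Theorem 1 and (A.4) now give
$$
\frac{r(\mathrm{SWD},\mathbf F)}{\rho_G^*}\ge\frac{(1-\epsilon)\min\{\eta,\psi(\delta)\}}{\beta\rho_G^*+O(\delta^2)}\ge\frac{(1-\epsilon)\min\{\eta,\psi(\delta)\}}{\varphi(K\delta)(1+\kappa/K^2)+O(\delta^2)},
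\tag{A.5}
$$
uniformly over configurations drawn from $\mathcal C$. The term $O(\delta^2)$ is $o(\varphi(\delta))$, because $\varphi(\delta)\ge\varphi(1)\delta$ for $\delta\le1$.

(a) Here $\psi(\delta)\ge\varphi(\delta)$, $\varphi(\delta)\to0$ and $\varphi(K\delta)/\varphi(\delta)\to1$. Let $\delta\to0$ in (A.5), and then let $K\to\infty$ and $\epsilon\to0$.

(b) For $0<\gamma\le1$, substituting $d=s\delta$ in (3) gives $\psi(\delta)\ge\min\{1,h_\gamma\delta^\gamma\}$, where
$$
h_\gamma=\min_{s>0}s^{\gamma-2}(1+s)^2=\frac{4}{\gamma^\gamma(2-\gamma)^{2-\gamma}}\ge\Big(\frac2\gamma\Big)^\gamma .
$$
Taking $K=1/\gamma$ in (A.5) gives $\mathcal R\ge2^\gamma/(1+\kappa\gamma^2)$. This exceeds one, since $2^\gamma>1+\gamma\log2\ge1+\kappa\gamma^2$.

(c) For $k=2$ we have $\beta\rho_G^*=\varphi(\delta)$. Use $h_1=4$ in the first inequality of (A.5).

*Light-tailed classes.* It suffices to show that $\limsup_{\delta\to0}\rho^*/\rho_G^*\le1$. The third derivatives of the $\Lambda_j$ are bounded on $[-\theta_0/2,\theta_0/2]$, uniformly over $\mathcal C$. Given $\epsilon\in(0,1)$, there is therefore a uniform $\theta_1>0$ such that $\Lambda_j''\ge\sigma_j^2/(1+\epsilon)$ on $[-\theta_1,\theta_1]$. For $|x-\mu_j|\le\theta_1\sigma_{\min}^2/(1+\epsilon)$, the supremum defining $I_j(x)$ is attained in that interval, and so
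$$
I_j(x)\le(1+\epsilon)(x-\mu_j)^2/(2\sigma_j^2).
$$

Let $J=\{j\ne1:\Delta_j\le\sqrt\delta\}$. For $\delta\le1$ this set contains the second-best system, so $g(\boldsymbol\alpha):=\min_{j\in J}g_j(\boldsymbol\alpha)\le\delta^2/(8\sigma_{\min}^2)$. Minimizing the quadratic bounds over $x\in[\mu_j,\mu_1]$ gives $\rho(\boldsymbol\alpha)\le(1+\epsilon)g(\boldsymbol\alpha)$ for small $\delta$.

Now put $\alpha_j'=(1-\epsilon)\alpha_j+\epsilon/k$. For $j\in J$ we have $g_j(\boldsymbol\alpha')\ge(1-\epsilon)g(\boldsymbol\alpha)$. For the other inferior systems, $g_j(\boldsymbol\alpha')\ge\epsilon\delta/(4k\sigma_{\max}^2)\ge g(\boldsymbol\alpha)$ once $\delta$ is small. Thus $\rho_G^*\ge(1-\epsilon)g(\boldsymbol\alpha)$ for every $\boldsymbol\alpha$, and $\rho^*\le\frac{1+\epsilon}{1-\epsilon}\rho_G^*$. $\square$

In the impossibility proofs the expected budget may vary with the configuration, so a single change of measure says nothing about the rate. We chain changes of measure around cycles of configurations, along which the unknown budgets cancel. Write $\mathrm{KL}$ for the Kullback–Leibler divergence, and let $N_j$ now denote the final sample size of system $j$.

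**Lemma A.3.** *Let $\mathcal S$ be a finite set of configurations with $0<\rho^*<\infty$, on which $r(\boldsymbol\pi,\cdot)\ge c\,\rho^*(\cdot)$. Suppose all the distributions involved are mutually absolutely continuous, and let $0<c'<c$. Then, for all large $n$ and all $\mathbf F,\mathbf G\in\mathcal S$ with different best systems,*
$$
\sum_j\mathsf E_{\mathbf G}[N_j]\,\mathrm{KL}(G_j\|F_j)\ge c'\rho^*(\mathbf F)B_n(\mathbf F).
\tag{A.6}
$$

**Proof of Theorem 3.** Rescaling the means or the common variance multiplies all divergences and oracle rates by the same factor, which cancels in (A.6). We may therefore compute as if $\sigma=1$ and $\delta_0=2$. Fix $0<c'<c$.

*Two systems.* Take the mean vectors $(1,0)$ and $(0,1)$. Both have $\rho^*=1/8$, and both divergences in (A.6) equal $1/2$. For a large $n$, let $\mathbf F$ be the configuration with the larger $B_n$. Then (A.6) gives $c'\le4$.

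*General $k$.* Let $L=\lfloor k^{1/3}\rfloor$ and $h_l=1+l/L$ for $0\le l\le L$. A configuration has *type $l$* if its means are $h_0,\dots,h_l$ and $k-l-1$ zeros, in any order.

The reciprocal of its oracle rate is the least $\sum_jx_j$ subject to $1/x_{\rm best}+1/x_j\le\Delta_j^2/2$. A feasible choice assigns $4L^2$ to the best system, $4L^2/(l-i)^2$ to the system with mean $h_i$ for $i<l$, and $2h_l^{-2}(1+L^{-2})$ to each system with mean zero. Since $h_l\le2$ and $k\ge L^3$,
$$
\frac1{\rho^*}\le11L^2+\frac{2k}{h_l^2}(1+L^{-2})\le\frac{2k}{h_l^2}\Big(1+\frac{23}L\Big).
\tag{A.7}
$$

Apply Lemma A.3 to all configurations of types $0,\dots,L$, and fix a large $n$. Start from any $\mathbf G^0$ of type $0$. For $1\le l\le L$, some zero-mean system of $\mathbf G^{l-1}$ has expected sample size at most $B_n(\mathbf G^{l-1})/(k-L)$. Raise its mean to $h_l$ to obtain $\mathbf G^l$, which has a different best system. By (A.6) and (A.7),
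$$
c'B_n(\mathbf G^l)\le\lambda B_n(\mathbf G^{l-1}),\qquad\lambda:=\Big(1+\frac{23}L\Big)\frac k{k-L}.
$$

To close the cycle, apply (A.6) with $\mathbf F=\mathbf G^0$ and $\mathbf G=\mathbf G^L$. Every divergence is at most $2$, so $c'B_n(\mathbf G^0)\le4k\lambda B_n(\mathbf G^L)$. Multiplying the $L+1$ inequalities gives
$$
c'\le\lambda(4k)^{1/(L+1)}=1+O(k^{-1/3}\log k).\qquad\square
$$

For Theorem 4 we reduce the impossibility statement to a combinatorial one. For $\boldsymbol u\in\mathbb R^k$ with distinct coordinates, let $\operatorname{top}(\boldsymbol u)$ be the index of the largest coordinate.

A *move* $(\boldsymbol u,\boldsymbol v,i,w)$ consists of two such vectors with $\operatorname{top}(\boldsymbol u)\ne\operatorname{top}(\boldsymbol v)$, an index $i$, and a weight $w\in(0,1)$, subject to the following condition. Every vector $\boldsymbol y$ with
$$
y_i=v_i+s(u_i-v_i)\ \text{ for some } s\in[0,w),\qquad y_j\text{ between }u_j\text{ and }v_j\ \text{ for } j\ne i,
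\tag{A.8}
$$
must have a unique largest coordinate, at $\operatorname{top}(\boldsymbol v)$. In words, the leader of $\boldsymbol v$ cannot be displaced until coordinate $i$ has covered a fraction $w$ of the way to $u_i$.

**Lemma A.4.** *Suppose $r(\boldsymbol\pi,\mathbf F)\ge c\,\rho^*(\mathbf F)$ for all configurations of finitely supported distributions on $[0,1]$, and let $0<c'<c$. Let $\mathcal V$ be a finite set of vectors with distinct coordinates, and let $\mathcal M$ be a finite set of moves between them. Then there are positive numbers $\nu_i(\boldsymbol u)$, for $\boldsymbol u\in\mathcal V$ and $1\le i\le k$, with sums $\nu(\boldsymbol u)=\sum_i\nu_i(\boldsymbol u)$, such that*
$$
\nu_i(\boldsymbol u)\ge c'w\,\nu(\boldsymbol v)\qquad\text{for every }(\boldsymbol u,\boldsymbol v,i,w)\in\mathcal M .
$$

**Proof of Theorem 4.** For $j\ne1$, let $K_j(\theta)=-\Lambda_1(-\theta)-\Lambda_j(\theta)$ and $K_j^*=\sup_\theta K_j(\theta)$. Both cumulant generating functions are finite near zero, so Fenchel's duality theorem (Rockafellar 1970, Theorem 31.1) gives
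$$
K_j^*=\inf_x\{I_1(x)+I_j(x)\}\ge\rho^* .
\tag{A.9}
$$
By Jensen's inequality, $K_j(\theta)\le\theta\Delta_j$. In particular, the supremum may be restricted to $\theta\ge0$.

*Attainability for $k\ge3$.* This is the known guarantee for equal allocation. With $n$ samples from each system, the Chernoff bound gives $P_n\le\sum_{j\ne1}e^{-nK_j^*}$. Since $B_n=kn$, the rate is at least $\rho^*/k$.

*Attainability for $k=2$.* Take $\theta>0$ with $K=K_2(\theta)>0$. The process $\exp(-\theta W_m+mK)$ is a nonnegative martingale with mean one. If the hyperbolic policy selects falsely, then $-W_M\ge n^2/M$, and so
$$
-\theta W_M+MK\ \ge\ \frac{\theta n^2}M+MK\ \ge\ 2n\sqrt{\theta K}\ \ge\ \frac{2nK}{\sqrt\delta}.
$$
The last step uses $K\le\theta\delta$. The maximal inequality for nonnegative martingales, optimized over $\theta$, gives
$$
P_n\le\exp(-2nK_2^*/\sqrt\delta)\qquad\text{for every } n .
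\tag{A.10}
$$

Let $m_0=\lceil n/\sqrt\delta\rceil$. The policy has stopped by the first $m\ge m_0$ with $W_m\ge\delta m_0$. Choose $z>0$ such that $\delta_z:=\mathsf E\min\{X_1-X_2,z\}>0$. Wald's identity for the walk with increments capped at $z$ gives
$$
\mathsf E M\le m_0+\frac{\mathsf E(\delta m_0-W_{m_0})^++z}{\delta_z}=m_0(1+o(1)),
$$
by the $L^1$ law of large numbers. Hence $B_n\le(2+o(1))n/\sqrt\delta$. Also $M\to\infty$ almost surely, so $B_n\to\infty$. By (A.9) and (A.10), the rate is at least $K_2^*\ge\rho^*$.

For the converse, assume the hypothesis of Lemma A.4 for some $c>0$.

*Impossibility for $k=2$.* Let $0<c'<c$ and $L\ge3$. For $0\le p\le L$, let $\boldsymbol u^p$ have coordinates $p$ and $p+1$, with the even one first.

Raising the lower coordinate by $2$ is a move from $\boldsymbol u^p$ to $\boldsymbol u^{p+1}$ of weight $1/2$. Lowering the upper coordinate by $2$ is a move to $\boldsymbol u^{p-1}$ of weight $1/2$. In each case the index is that of the changed coordinate, so the two indices differ. Lemma A.4 gives
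$$
\nu(\boldsymbol u^p)\ge\frac{c'}2\big(\nu(\boldsymbol u^{p-1})+\nu(\boldsymbol u^{p+1})\big),\qquad0<p<L .
$$
Multiply by $\sin(\pi p/L)$, sum over $p$, and drop the two boundary terms. This yields $1\ge c'\cos(\pi/L)$. Letting $L\to\infty$ and $c'\uparrow c$ gives $c\le1$.

*Impossibility for $k\ge3$.* Let $0<c'<\min\{c,1\}$, $\epsilon\in(0,1/2)$ and $L\ge1$. Put
$$
s_p=\epsilon^{L-p},\qquad w=\frac{1-\epsilon}{1+\epsilon},\qquad \boldsymbol z=\frac{s_0}k(k,k-1,\dots,1).
$$

We first expand the scale in $L$ steps. Let $\mathcal V_0=\{\boldsymbol z\}$. For each $\boldsymbol u\in\mathcal V_p$ and each $i$, form $\boldsymbol v$ by replacing $u_i$ with $s_{p+1}$ if $i\ne\operatorname{top}(\boldsymbol u)$, and with $-s_{p+1}$ if $i=\operatorname{top}(\boldsymbol u)$. Let $\mathcal V_{p+1}$ be the set of these vectors.

By induction, the vectors in $\mathcal V_p$ have distinct coordinates in $[-s_p,s_p]$. Each tuple $(\boldsymbol u,\boldsymbol v,i,w)$ is a move. Indeed, the top index changes, and in (A.8) the coordinate $y_i$ keeps the sign of $v_i$ and satisfies $|y_i|>s_{p+1}-w(s_{p+1}+s_p)=s_p$.

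We next return from any $\boldsymbol u\in\mathcal V_L\subset[-1,1]^k$ to $\boldsymbol z$ in at most four moves. Let $\boldsymbol z'$ be $\boldsymbol z$ with its first coordinate replaced by $z_2-s_0/(2k)$. Then $\boldsymbol z'\in(0,1)^k$ has distinct coordinates, and $\operatorname{top}(\boldsymbol z')=2$. Define three vectors, each differing from $\boldsymbol z'$ in one coordinate:
$$
v^1_1=2,\qquad v^2_k=3,\qquad v^3_k=-1 .
$$
Their top indices are $1$, $k$ and $2$, respectively. The last of these uses $k\ge3$. Each row below is a move of weight $1/4$.

| From | To | Index | Verification for $\boldsymbol y$ as in (A.8) |
|---|---|---|---|
| $\boldsymbol u$ with $\operatorname{top}(\boldsymbol u)=k$ | $\boldsymbol v^1$ | $1$ | $y_1>1\ge y_j$ for $j\ne1$ |
| $\boldsymbol v^1$, or $\boldsymbol u$ with $\operatorname{top}(\boldsymbol u)\ne k$ | $\boldsymbol v^2$ | $k$ | $y_k>2\ge y_j$ for $j\ne k$ |
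| $\boldsymbol v^2$ | $\boldsymbol v^3$ | $k$ | $y_k<0$, and $y_j=z_j'$ for $j\ne k$ |
| $\boldsymbol v^3$ | $\boldsymbol z$ | $1$ | $y_1>z_2\ge y_j$ for $j\ne1$ |

Apply Lemma A.4 to all of these vectors and moves. For $p<L$, every $\boldsymbol u\in\mathcal V_p$ has an expanding move for each of the $k$ indices. Summing over the indices gives $\min_{\mathcal V_p}\nu\ge c'kw\min_{\mathcal V_{p+1}}\nu$. The return moves give $\min_{\mathcal V_L}\nu\ge(c'/4)^4\nu(\boldsymbol z)$. Therefore
$$
1\ge(c'kw)^L(c'/4)^4 .
$$
Since $L$ is arbitrary, $c'kw\le1$. Letting $\epsilon\to0$ and $c'\uparrow\min\{c,1\}$ gives $c\le1/k$. $\square$

## B. Proofs for Auxiliary Lemmas

**Proof of Lemma A.1.** The bound is trivial for $y\le0$, so let $0<y\le\eta m$. The statistic $U$ is scale invariant, and standardizing a shape class gives a shape class. We may therefore assume that all variances equal one.

Let $W=\sum_iX_i$ and $Q^2=\sum_iX_i^2$. When $S>0$, we have $W^2/Q^2=2U/(1+2U/m)$. Thus $U\ge y$ implies $|W|\ge xQ$, where $x^2=2y/(1+2\eta)$.

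Fix a small $\zeta>0$. Put $\lambda=x/\sqrt m\le\sqrt{2\eta}$ and $z=\zeta/\lambda$. Then $\omega(z)\to0$ as $\eta\to0$, uniformly in $m$ and $y$. Let $J$ be the number of indices with $|X_i|>z$, and let $W'=\sum_iY_i$ with $Y_i=X_i\mathbf I\{|X_i|\le z\}$. By the Cauchy–Schwarz inequality, $|W-W'|\le\sqrt J\,Q$. So $|W|\ge xQ$ implies at least one of
$$
J\ge\zeta^2x^2,\qquad Q^2\le(1-\zeta)m,\qquad|W'|\ge(1-\zeta)^{3/2}x\sqrt m .
$$

For the first event, $\mathsf EJ\le m\omega(z)/z^2=x^2\omega(z)/\zeta^2$. The binomial bound $\mathsf P(J\ge s)\le(e\,\mathsf EJ/s)^s$ gives a probability of at most $(e\omega(z)/\zeta^4)^{\zeta^2x^2}$. This is at most $e^{-x^2/2}$ for small $\eta$.

For the second event, choose $z_0$ with $\omega(z_0)\le\zeta/2$. Hoeffding's inequality for the variables $\min\{X_i^2,z_0^2\}$ gives a probability of at most $\exp(-m\zeta^2/(2z_0^4))$. This is at most $e^{-y}$ for small $\eta$.

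For the third event, $|\mathsf EY_i|\le\omega(z)/z$ and $|\lambda Y_i|\le\zeta$. Hence $\mathsf Ee^{\pm\lambda Y_i}\le1+\lambda^2(\omega(z)/\zeta+e^\zeta/2)$. The Chernoff bound gives a probability of at most
$$
2\exp\big(-x^2\big[(1-\zeta)^{3/2}-e^\zeta/2-\omega(z)/\zeta\big]\big).
$$
The bracket tends to $1/2$ as first $\eta\to0$ and then $\zeta\to0$. Choosing $\zeta$ small, and then $\eta$ small, makes the sum of the three bounds at most $4e^{-(1-\epsilon)y}$. $\square$

**Proof of Lemma A.2.** (i) Put $u=s_1^2/x_1$, which must lie in $(0,\min_ja_j)$. For given $u$, the smallest feasible $x_j$ is $s_j^2/(a_j-u)$. The objective becomes
$$
\frac{s_1^2}u+\sum_{j\ne1}\frac{s_j^2}{a_j-u}.
$$
This function has a positive second derivative and diverges at both endpoints. Its minimizer is therefore unique, and it is continuous in the parameters by the implicit function theorem. The first-order condition is the stated identity.

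(ii) Put $\tilde{\boldsymbol x}=z_l\boldsymbol x^*$. Since $z_j\ge z_l$ and the constraints are tight at $\boldsymbol x^*$,
$$
\frac{s_1^2}{N_1}+\frac{s_j^2}{N_j}\le\frac{s_1^2}{\tilde x_1}+\frac{s_j^2}{\tilde x_j}\qquad\text{for } j\ne1,
$$
with equality for $j=l$. Suppose $N_1<\tilde x_1$. Then $N_j>\tilde x_j$ for all $j\ne1$, and part (i) gives
$$
\sum_{j\ne1}(N_j/s_j)^2>(\tilde x_1/s_1)^2>(N_1/s_1)^2,
$$
contrary to the hypothesis. So $N_1\ge\tilde x_1$, and the equality for $j=l$ gives $N_l\le\tilde x_l$. $\square$

**Proof of Lemma A.3.** The rates are positive on $\mathcal S$. Hence, for each member of $\mathcal S$, the budget $B_n$ is eventually finite and tends to infinity, and $P_n\to0$.

Lemma 1 of Kaufmann et al. (2016) states the following for mutually absolutely continuous distributions and an almost surely finite stopping time. For any event $\mathcal E$ determined at that time, the left side of (A.6) is at least the binary relative entropy $\mathrm{kl}(\mathsf P_{\mathbf G}(\mathcal E),\mathsf P_{\mathbf F}(\mathcal E))$.

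Let $\mathcal E$ be the event that the best system of $\mathbf G$ is selected. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, the left side of (A.6) is at least
$$
(1-P_n(\mathbf G))\log(1/P_n(\mathbf F))-\log2 .
$$
This exceeds $c'\rho^*(\mathbf F)B_n(\mathbf F)$ for large $n$, and there are finitely many pairs. $\square$

**Proof of Lemma A.4.** Moves are preserved when the same increasing affine map is applied to all coordinates. We may therefore assume that the set $\Gamma$ of all coordinates of vectors in $\mathcal V$ lies in $[0,1]$.

Let $A$ be large. For a move $\mathsf m=(\boldsymbol u,\boldsymbol v,i,w)$, put $A_i=A$ and $A_j=\sqrt A$ for $j\ne i$. Define the configuration $\mathbf F^{\mathsf m}$ by letting $F_j^{\mathsf m}$ assign

- mass $e^{-A_j}$ to $u_j$, if $u_j\ne v_j$;
- mass $e^{-A^2}$ to each point of $\Gamma\setminus\{u_j,v_j\}$;
- the remaining mass to $v_j$.

We say that $\mathbf F^{\mathsf m}$ is *located at* $\boldsymbol v$. For each $\boldsymbol v\in\mathcal V$, add one more configuration located at $\boldsymbol v$. In it, system $j$ has mass $e^{-A^2}$ at each point of $\Gamma\setminus\{v_j\}$ and the rest at $v_j$.

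Let $\mathcal S$ be the resulting finite set. All its distributions have support $\Gamma$. For large $A$, a configuration located at $\boldsymbol v$ has best system $\operatorname{top}(\boldsymbol v)$ and satisfies $0<\rho^*<\infty$.

*Divergences.* Let $\mathbf G\in\mathcal S$ be located at $\boldsymbol u$. Then $G_j$ has mass at most $|\Gamma|e^{-\sqrt A}$ outside $u_j$. So, for large $A$,
$$
\mathrm{KL}(G_j\|F_j^{\mathsf m})\le\sum_{x\in\Gamma}G_j(x)\log\frac1{F_j^{\mathsf m}(x)}\le A_j+|\Gamma|A^2e^{-\sqrt A}\le A_j+1 .
\tag{B.1}
$$

*Oracle rates.* We claim that
$$
\liminf_{A\to\infty}\rho^*(\mathbf F^{\mathsf m})/A\ge w .
\tag{B.2}
$$
Fix $0<w'<w$ and a positive allocation with $\alpha_i>w'/w$. Suppose that $\rho(\boldsymbol\alpha)<w'A$ along a sequence $A\to\infty$. By (1), there is then a vector $\boldsymbol y$ with $\sum_j\alpha_jI_j(y_j)<w'A$ in which some other coordinate equals coordinate $\operatorname{top}(\boldsymbol v)$. To obtain it, set the coordinates outside the minimizing pair equal to their means.

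For a finitely supported distribution, $I_j(y_j)$ is the minimum of $\mathrm{KL}(q\|F_j^{\mathsf m})$ over distributions $q$ on $\Gamma$ with mean $y_j$. Let $q_j$ be a minimizer. Its entropy is at most $\log|\Gamma|$, so
$$
\sum_j\alpha_j\sum_{x\in\Gamma}q_j(x)\log\frac1{F_j^{\mathsf m}(x)}\le w'A+\log|\Gamma| .
$$
All terms on the left are nonnegative. Hence each $q_j$ has mass $O(1/A)$ outside $\{u_j,v_j\}$, and $q_i(u_i)\le w'/\alpha_i+o(1)$. Here $u_i\ne v_i$, since otherwise $\boldsymbol y=\boldsymbol u$ would satisfy (A.8).

Every limit point of $\boldsymbol y$ therefore satisfies (A.8), and so has a unique largest coordinate at $\operatorname{top}(\boldsymbol v)$. This contradicts the tie in $\boldsymbol y$ and proves (B.2).

*Conclusion.* Fix $c''\in(c',c)$ and put $\epsilon_A=(\sqrt A+1)/(A+1)$. By (B.2), we can choose $A$ so large that (B.1) holds and
$$
c''\rho^*(\mathbf F^{\mathsf m})\ge c'w(A+1)(1+k\epsilon_A)\qquad\text{for every }\mathsf m\in\mathcal M .
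$$
Then fix $n$ so large that Lemma A.3 applies to $\mathcal S$ with the constant $c''$.

For each $\boldsymbol u\in\mathcal V$, let $\mathbf G^{\boldsymbol u}$ minimize $B_n$ among the members of $\mathcal S$ located at $\boldsymbol u$, and denote the minimum by $B(\boldsymbol u)>0$. Define
$$
\nu_i(\boldsymbol u)=\mathsf E_{\mathbf G^{\boldsymbol u}}[N_i]+\epsilon_AB(\boldsymbol u),
$$
so that $\nu(\boldsymbol u)=(1+k\epsilon_A)B(\boldsymbol u)$. For a move $\mathsf m=(\boldsymbol u,\boldsymbol v,i,w)$, apply (A.6) and (B.1) to $\mathbf G^{\boldsymbol u}$ and $\mathbf F^{\mathsf m}$:
$$
(A+1)\nu_i(\boldsymbol u)\ \ge\ c''\rho^*(\mathbf F^{\mathsf m})B_n(\mathbf F^{\mathsf m})\ \ge\ c''\rho^*(\mathbf F^{\mathsf m})B(\boldsymbol v)\ \ge\ (A+1)\,c'w\,\nu(\boldsymbol v).
$$
Dividing by $A+1$ completes the proof. $\square$
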